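\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Cost of a Hidden State in Cell-by-Cell Rewriting with Uniform Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memory cell that can be read and rewritten may have an offset that the write controller does not know. We study how much capacity this offset costs when the input range has length $1$, the write noise is uniform with width $a$, the offset is uniform with width $B$, and each cell is programmed from its own reads with $\kappa$ writes on average. We give two results, each with a coding scheme and a matching converse over all adaptive strategies for a cell. First, for fixed $a$ and $B$, the loss relative to the no-state capacity is $\frac{a}{2(1+a)}\frac{\ln\kappa}{\kappa}+O(1/\kappa)$ nats. The scheme of Venkataramanan et al. for this channel loses at least twice as much asymptotically. Second, for $a<1$ we determine the loss within a factor $1+O(1/\ln\kappa)$, uniformly in $B$. The loss is quadratic in $B$ for small offsets, and adapting the stimulus begins to reduce its leading term at the threshold $B/a\sim\sqrt{\ln\kappa/(2\kappa)}$.
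\end{abstract}

\section{Introduction}\label{sec:intro}
A nonvolatile memory cell is commonly programmed in a loop. The controller applies a stimulus, reads the result, and tries again if the result is unacceptable. More attempts allow more levels per cell, at a price in time and wear. This trade-off was formalized in \cite{Rew08}. Capacity results under an average cost constraint appear in \cite{UnifCap,Superpos,RewJour}, and discrete models are treated in \cite{Weissman,BunteLap,Horovitz}.

Venkataramanan, Tatikonda, Lastras-Monta\~no and Franceschini \cite{VTLF} added a hidden state to account for variability between cells. In their uniform noise model, the $t$th write on a cell produces
\begin{equation}
Y_t=X_t+W_t+S. \label{eq:model}
\end{equation}
The stimulus $X_t$ lies in $[0,1]$, and the $W_t$ are i.i.d.\ uniform on $[-a/2,a/2]$. The state $S$ is uniform on $[0,B]$ and independent of the noise. It is drawn once for each cell, and neither the controller nor the decoder observes it.

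We use the class of codes defined in \cite[Sec.~I]{VTLF}, in which the message assigns a \emph{strategy} to each cell. A strategy consists of:
\begin{itemize}
\item a rule that chooses each stimulus from the earlier outputs of that cell;
\item a target region, whose first hit ends the writing.
\end{itemize}
Let $\tau$ be the number of writes and $Y=Y_\tau$ the stored value. The capacity at average cost $\kappa$ is \cite[Eq.~(2)]{VTLF}
\begin{equation}
C(\kappa)=\sup_{U:\ \E\tau\le\kappa} I(U;Y), \label{eq:cap}
\end{equation}
where $U$ is a random strategy independent of the state and the noise. Our upper bounds also hold when $\tau$ is an arbitrary stopping time.

It was shown in \cite{VTLF} that for $B<a$ the no-state capacity can be approached within $O(\ln\kappa/\kappa)$. An upper bound that accounts for adaptive strategies was left as an open question. We know of no earlier converse that quantifies the loss caused by the state on this channel.

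The difficulty lies at the two edges of the output range, since the state decides which outputs near an edge can be reached. There are two ways to use these outputs.
\begin{itemize}
\item A message can own one interval at each edge, as in \cite{VTLF}. The controller must then learn which interval is reachable, and it wastes the writes that it aims at the other.
\item Many messages can each own a small share of one edge. The controller need not learn anything, but the accessible size of each target then fluctuates with the state, which raises the mean number of writes.
\end{itemize}
We find the cost of each method and show, in the regimes below, that no strategy improves on their best combination to leading order. Our contributions are the following.
\begin{enumerate}
\item For all fixed $a,B>0$, Theorem~\ref{thm:fixed} gives
\[ e^{C(\kappa)}=\frac{1+a}{a}\,\kappa-\frac12\ln\kappa+O(1). \]
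Thus the state costs $\frac12\ln\kappa+O(1)$ storage levels, whatever the two widths are. A zero-error code attains this. The scheme of \cite[Thm.~2]{VTLF} loses at least $\ln\kappa-O(1)$ levels.
\item For $a<1$, Theorem~\ref{thm:unif} gives the asymptotic loss uniformly in $B$. For small $B$ it is smaller than the loss of either uniform-noise construction of \cite{VTLF} by an unbounded factor. Corollary~\ref{cor:adapt} locates the threshold at which it pays to adapt the stimulus.
\end{enumerate}
Section~\ref{sec:results} states the results, Section~\ref{sec:codes} describes the codes, and Sections~\ref{sec:pf1} and \ref{sec:pf2} prove the converses.

Reads are noiseless throughout. Our converses concern the capacity \eqref{eq:cap}. They do not cover controllers that choose the stimulus of one cell from the reads of other cells, such as the Gelfand-Pinsker scheme of \cite[Sec.~II]{VTLF}.

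\emph{Notation}: Information is measured in nats, and $z^+=\max(z,0)$. Constants in $O(\cdot)$ depend only on $a$ unless we say otherwise.

\section{Capacity Loss Due to the Hidden State}\label{sec:results}
Let
\[ L=\frac{1+a}{a},\qquad b=\frac Ba,\qquad \lambda=\frac1\kappa. \]
After scaling and shifting the output, we may assume in \eqref{eq:model} that $X_t\in[0,L-1]$, that $W_t$ is uniform on $[0,1]$, and that $S$ is uniform on $[0,b]$. We use these units from now on. In state $s$, stimulus $x$ gives an output that is uniform on the \emph{window} $[x+s,x+s+1]$. The reachable outputs form the interval $[s,s+L]$.

\begin{fact}\cite{UnifCap}
Without a state, the capacity is $\ln(L\kappa)$ for all $\kappa\ge\lceil L\rceil/L$.
\end{fact}

We therefore study the loss $\Delta=\ln(L\kappa)-C(\kappa)$.

\begin{thm}\label{thm:fixed}
For fixed $a,B>0$, as $\kappa\to\infty$,
\[ \Delta=\frac{\ln\kappa}{2L\kappa}+O\Big(\frac1\kappa\Big), \]
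where the implied constant depends on $a$ and $B$.
\end{thm}

To describe the dependence on $B$, define
\[ \beta^2=\frac{\ln(\sqrt\kappa+\kappa\min\{b,1\})}{\kappa} \]
and
\begin{equation}
\Psi=\begin{cases} b^2/6, & b\le\beta,\\ \beta^2/2-\beta^3/(3b), & b>\beta.\end{cases} \label{eq:psi}
\end{equation}

\begin{thm}\label{thm:unif}
Let $a<1$. There is a $\kappa_0(a)$ such that for all $\kappa\ge\kappa_0(a)$ and all $b>0$,
\[ \Delta=\frac{\Psi}{L}\Big(1+O\Big(\frac1{\ln\kappa}\Big)\Big). \]
If $b^2\le \ln\kappa/(8\kappa)$, the relative error is also $O(\sqrt b)$.
\end{thm}

Let $\Delta_0$ be the loss when every strategy must repeat a single stimulus.

\begin{corr}\label{cor:adapt}
Let $a<1$. As $b\to0$, uniformly in $\kappa\ge\kappa_0(a)$,
\[ \Delta_0=\frac{b^2}{6L}\big(1+O(\sqrt b)\big). \]
Hence if $b=\alpha\sqrt{\ln\kappa/(2\kappa)}$ with $\alpha>0$ fixed, then
\[ \lim_{\kappa\to\infty}\frac{\Delta_0}{\Delta}=\begin{cases}1,&\alpha\le1,\\ \alpha^3/(3\alpha-2)>1,&\alpha>1.\end{cases} \]
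\end{corr}

\emph{Remarks}:
\begin{enumerate}
\item The Appendix evaluates the uniform-noise bounds of \cite{VTLF}. For fixed $b<1$ they lose at least $\ln\kappa/(L\kappa)-O(1/\kappa)$. In general they lose at least a constant times $\ln(1+\kappa b)/\kappa$. For fixed $\kappa$ and $b\to0$ this is linear in $b$, whereas the loss in Theorem~\ref{thm:unif} is quadratic.
\item Theorem~\ref{thm:fixed} holds for every state law that is a mixture of uniform laws on intervals whose reciprocal length has finite mean. This follows from Proposition~\ref{prop:per}, \eqref{eq:genie} and \eqref{eq:conv1} below. A Gaussian state is an example, since it is such a mixture with length proportional to a $\chi_3$ variable.
\end{enumerate}

We will use the following form of \eqref{eq:psi}. With $r=\frac12\min\{b,\beta\}$,
\begin{equation}
\Psi=2r^2-\frac{8r^3}{3b},\qquad \tfrac23r^2\le\Psi\le2r^2. \label{eq:psir}
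\end{equation}
Also, $\Psi=\frac\lambda2\ln\kappa+O(\lambda)$ uniformly for $b$ bounded away from zero.

\section{Lower Bounds on the Rewrite Capacity}\label{sec:codes}

\subsection{Code Construction 1: Periodic Target Regions}
Each exterior region of \cite{VTLF} has a bin at both edges, and the controller stays with one bin until it has proof that it should switch. We keep the idea of two bins, but at every write we aim at the bin that currently looks reachable. This halves the number of wasted writes.

\emph{Target regions}: Fix $0<\eps\le1/8$ and let $L'=L-3\eps$. For $\theta\in\mathbb R$, define
\[ T_\theta=[\theta,\theta+\eps)+L'\mathbb Z. \]

\emph{State estimation}: Whatever the stimuli are, the controller observes $V_t=Y_t-X_t=S+W_t$. After $t\ge1$ writes it forms the midrange estimate
\[ \hat S_t=\tfrac12\big(\max_{j\le t}V_j+\min_{j\le t}V_j-1\big). \]
The error $D_t=\hat S_t-S$ is a function of the noise alone, so we regard it as defined for all $t$. It has the classical density $t(1-2|z|)^{t-1}$ on $[-\frac12,\frac12]$. Hence $\Pr(|D_t|>z)=(1-2z)^t$ for $0\le z\le\frac12$, and
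\begin{equation}
m_t:=\E(|D_t|-\eps)^+=\frac{(1-2\eps)^{t+1}}{2(t+1)}. \label{eq:mt}
\end{equation}

\emph{Encoding}: The first stimulus is $0$. For write $t+1$, let $y$ be the point of $\theta+L'\mathbb Z$ in $[\hat S_t+\eps,\hat S_t+\eps+L')$. Apply the stimulus in $[0,L-1]$ that is nearest to $y-\hat S_t-(1-\eps)/2$.

\emph{Analysis}: Call a write \emph{good} if its window contains a whole interval of $T_\theta$. We claim that write $t+1$ is good if
\begin{equation}
|D_t|\le(1-\eps)/2\quad\text{and}\quad S\le y\le S+L-\eps. \label{eq:good}
\end{equation}
Indeed, the window of $x$ contains $[y,y+\eps]$ exactly when $x\in[y-S-1+\eps,\,y-S]$. By the first condition, this interval contains $y-\hat S_t-(1-\eps)/2$. By the second, it meets $[0,L-1]$. It therefore contains the stimulus applied.

The first condition in \eqref{eq:good} fails with probability $\eps^t$. The second fails only on the event $F_t$ that $\theta+L'\mathbb Z$ meets
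\[ [\hat S_t+\eps,\,S)\cup(S+2\eps,\,\hat S_t+\eps). \]
This set is a single, possibly empty, interval of length $(|D_t|-\eps)^+$. Given the state and the past, a good write ends the process with probability at least $\eps$. So the mean number of good writes is at most $1/\eps$, and
\begin{equation}
\E\tau\le\frac1\eps+2+\sum_{t\ge1}\Pr(F_t). \label{eq:cost1}
\end{equation}

\begin{prop}\label{prop:per}
For every $a>0$ and all large $\kappa$, a cell can store one of $L\kappa-\frac12\ln\kappa-O(1)$ equally likely messages with zero error and average cost at most $\kappa$. The same code works for every real value of the state.
\end{prop}
\begin{IEEEproof}
For a large integer $N$, take $\eps=L/(N+3)$, so that $L'=N\eps$. Let $\theta$ be uniform on $\{0,\eps,\dots,(N-1)\eps\}$. The $N$ regions are disjoint, so decoding is error-free.

An interval of length $z-\eps>0$ contains at most $z/\eps$ points of $\eps\mathbb Z$. Thus, for each value of $S$,
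\[ \Pr(F_t)\le\frac{\E[|D_t|\ind{|D_t|>\eps}]}{L'}=\frac{m_t+\eps(1-2\eps)^t}{L'}. \]
By \eqref{eq:mt}, these terms sum to at most $(1+\ln\frac1{2\eps})/(2L')$. Then \eqref{eq:cost1} gives $L\,\E\tau\le N+\frac12\ln N+O(1)$. Take $N$ as large as the cost constraint permits.
\end{IEEEproof}

\subsection{Code Construction 2: Sharing the Edges}
Let $L>2$, $b\le1/4$ and $0<r\le b/2$. We use periodic regions only in the central part of each edge. The rest of each edge is shared among strategies with a fixed stimulus. The sharing uses finely interleaved regions, as in superposition coding \cite{Superpos,VTLF}.

\emph{Target regions}: With probability $(b-2r)/L$, use Construction~1 with $\theta$ uniform on $[r,b-r]$. These regions lie in $F=[r,b-r+\eps)+L'\mathbb Z$. If $r=b/2$, this option is absent and we put $F=\emptyset$.

The other strategies fall into groups. Each group has a base set $E$, a fixed stimulus $x$ and a weight $v$.
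\begin{itemize}
\item Left group: $E=[0,1]\setminus F$, $x=0$, and $v=1-b+r$.
\item Right group: $E=[L-1+b,L+b]\setminus F$, $x=L-1$, and $v=1-b+r$.
\item Interior groups: cut $[1,L-1+b]$ into $\lceil2L\rceil$ equal intervals. An interval $E=[y,y+v]$ has weight $v$ and stimulus $y+v-1$. Since $v\le1-b$, it lies in the window for every state.
\end{itemize}
The weights sum to $L-(b-2r)$, and a group is chosen with probability $v/L$. The target region is then
\[ \{y\in E:\ (ny+\chi)\bmod 1<\eps/v\}, \]
where $\chi$ is uniform on $[0,1]$ and $n$ is large. We take $\eps$ smaller than every weight.

\emph{Analysis}: Almost every $y\in[0,L+b]$ belongs to the random target region with probability at most $\eps/L$. So the event that $Y$ lies in the target of $U$ has probability $1$ under the joint law, and at most $\eps/L$ under the product of the marginals. By data processing,
\begin{equation}
I(U;Y)\ge\ln(L/\eps). \label{eq:rate2}
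\end{equation}

Let $v(s)$ be the length of the part of $E$ that lies in the window in state $s$. As $n\to\infty$, the success probability per write tends to $\eps v(s)/v$, uniformly in $s$. The group then contributes $\E[v^2/v(S)]$ to $L\eps\,\E\tau$. For an interior group this equals $v$.

Put $\zeta(s)=(r-s)^+-(s-b+r)^+$. The left group has $v(s)=v+\zeta(s)$ and the right group has $v(s)=v-\zeta(s)$. These expressions are exact if $r=b/2$, and are correct to within $3\eps$ otherwise. We have $\E\zeta(S)=0$, $\E\zeta(S)^2=2r^3/(3b)$ and $v\pm\zeta\ge1-b$. Therefore
\[ \E\frac{v^2}{v\pm\zeta}=v+\E\frac{\zeta^2}{v\pm\zeta}\le v+\frac{2r^3}{3b}+O(r^3). \]

For a periodic region, condition on $\theta$ and $D_t$. The event $F_t$ then confines $S$ to a periodic set of measure $(|D_t|-\eps)^+$ per period. Since $b<L'$, we get $b\Pr(F_t)\le\min\{b,m_t\}$. Splitting the sum at $t=1/b$ gives
\[ b\sum_t\Pr(F_t)\le\tfrac12(\ln(b/\eps))^++O(1). \]
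Using \eqref{eq:cost1} and adding all contributions, we obtain for large enough $n$
\begin{equation}
\begin{split}
L\eps\,\E\tau\le{}& L+\frac{4r^3}{3b}+\Big(1-\frac{2r}b\Big)\frac\eps2\Big(\ln\frac b\eps\Big)^+\\
&+O(r^3)+O(\eps)\ind{r<b/2}.
\end{split}\label{eq:cost2}
\end{equation}

\begin{prop}\label{prop:share}
For $a<1$, $b\le1/4$ and $\kappa\ge\kappa_0(a)$, with $r=\frac12\min\{b,\beta\}$,
\[ \Delta\le\Psi/L+O(r^3)+O(\lambda)\ind{b>\beta}. \]
\end{prop}
\begin{IEEEproof}
Let $1\le\eps\kappa\le1+2r^2$. If $b>\beta$, then $\frac\eps2(\ln\frac b\eps)^+\le\eps\kappa\beta^2/2\le2r^2+4r^4$. So in both cases \eqref{eq:psir} and \eqref{eq:cost2} give
\[ \eps\,\E\tau\le1+\Psi/L+O(r^3)+O(\lambda)\ind{b>\beta}, \]
with constants independent of $\eps$. When $b>\beta$ we have $\lambda=O(r^2/\ln\kappa)$, so the right side is at most $1+2r^2$ for large $\kappa$. Choose $\eps\kappa$ equal to the right side. Then $\E\tau\le\kappa$, and \eqref{eq:rate2} gives $\Delta\le\ln(\eps\kappa)\le\eps\kappa-1$.
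\end{IEEEproof}

Proposition~\ref{prop:per} proves the achievability part of Theorem~\ref{thm:fixed}, and that of Theorem~\ref{thm:unif} for $b>1/4$. Proposition~\ref{prop:share} covers $b\le1/4$.

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:pf1}
It remains to prove the converses. For any random strategy with $\E\tau<\infty$, define
\[ \delta=\ln(L\kappa)-I(U;Y)+\lambda\E\tau-1. \]
A lower bound on $\delta$ that holds for all such strategies is also a lower bound on $\Delta$.

Suppose the state law is a mixture with component index $Q$. Since $U$ and $Q$ are independent, $I(U;Y)\le I(U;Y|Q)$. Thus
\begin{equation}
\delta\ge\E\,\delta_Q, \label{eq:genie}
\end{equation}
where $\delta_q$ is the value of $\delta$ under component $q$. Translating the state does not change the problem. By cutting $[0,b]$ into equal pieces, we may therefore assume that $2b\le L-1$.

\subsection{An Identity for the Loss}
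The first step refines the no-state bounds of \cite{Superpos,RewJour} into an identity with nonnegative terms.

Given $U=u$ and $S=s$, the probability that $Y$ lies in a set is at most the measure of the set times $\E[\tau|u,s]$. So $Y$ has densities $p(y|u)$ and $p(y)$. Define
\[ \rho_u(y)=\frac{p(y|u)}{L\,p(y)}, \]
with $\rho_u(y)=1/L$ where $p(y)=0$. Then
\begin{equation}
\E\rho_U(y)=1/L\quad\text{for almost every }y. \label{eq:mean}
\end{equation}
We usually omit the subscript $u$. We write $\rho[y,y']=\int_y^{y'}\rho$ and call this the \emph{mass} of the interval. Let
\begin{gather*}
M(s)=\rho[s,s+L],\qquad Z_t=\frac{\lambda\rho(Y_t)}{M(s)},\\
w(x,s)=1-\frac{\rho[x+s,x+s+1]}{M(s)}.
\end{gather*}
Here $M(s)$ is the reachable mass, and $w(x,s)\in[0,1]$ is the fraction of it that stimulus $x$ misses.

By \eqref{eq:mean}, $\E M_U(S)=1$. Since $\rho_U(Y)>0$ almost surely, $M_U(S)>0$ almost surely. We ignore the null set of pairs $(u,s)$ for which $M\notin(0,\infty)$ or $\E[\tau|u,s]=\infty$.

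Let $g(z)=z-1-\ln z$. This function is at least $(1-z)^2/2$ for $z\le1$, and at least $(z-1)^2/(2z)$ for $z\ge1$. Consequently
\begin{equation}
(1-z)^+\le\sqrt{2g(z)},\quad |z-1|\le\sqrt{2g(z)}+2g(z). \label{eq:g}
\end{equation}
For a fixed $u$, define
\begin{align*}
\omega(s)&=\E\Big[\lambda\sum_{t\le\tau}w(X_t,s)+\sum_{t<\tau}Z_t+g(Z_\tau)\,\Big|\,u,s\Big],\\
\ell(s)&=\omega(s)+g(M(s)).
\end{align*}

\begin{lem}\label{lem:id}
$\delta=\E\,\ell_U(S)$.
\end{lem}
\begin{IEEEproof}
Since $I(U;Y)=\E\ln(L\rho_U(Y))$ and $\E M=1$,
\begin{align*}
\delta&=-\E\ln Z_\tau-\E\ln M+\lambda\E\tau-1\\
&=\E g(Z_\tau)+\E g(M)+\lambda\E\tau-\E Z_\tau.
\end{align*}
Given $u$, $s$ and the past, $Z_t$ has mean $\lambda(1-w(X_t,s))$. The event $\{t\le\tau\}$ depends only on the past. Hence
\[ \E Z_\tau=\lambda\E\tau-\lambda\E\sum_{t\le\tau}w(X_t,S)-\E\sum_{t<\tau}Z_t. \]
Substituting this proves the lemma. The expectations may be separated because $Z_\tau$ and $M$ have finite means.
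\end{IEEEproof}

\subsection{Two Nearby States}
The next lemma is a sequential form of Le Cam's two-point method \cite{LeCam}. A controller needs about $1/|s'-s|$ writes to tell two states apart, and until then it treats them alike.

\begin{lem}\label{lem:two}
Let $s\le s'$ and $0\le\gamma\le1$. Suppose that $w(x,s)+w(x,s')\ge\gamma$ for every stimulus $x$ used by $u$. Then
\[ \omega(s)+\omega(s')\ge\frac{\gamma\lambda}{s'-s+4\lambda}. \]
\end{lem}
\begin{IEEEproof}
View the strategy as a function of the observations $V_t=Y_t-X_t$. Call write $t$ \emph{neutral} if
\[ V_t\in[s',s+1]\quad\text{and}\quad\lambda\rho(Y_t)<\tfrac12\min\{M(s),M(s')\}. \]
The first condition places $Y_t$ in both reachable intervals. By Markov's inequality, after any history the neutral values of $V_t$ have measure at least $1-q$, where $q=s'-s+4\lambda$.

Let $p_t$ be the probability that $\tau\ge t$ and the first $t-1$ writes are neutral. Let $f_t$ be the probability that $\tau=t$ and the first $t$ writes are neutral. These probabilities are the same in both states, because neutral observation sequences have density $1$ in both.

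We have $p_1=1$ and $p_{t+1}+f_t\ge(1-q)p_t$. Since $\sum p_t<\infty$, summing over $t$ gives $q\sum p_t+\sum f_t\ge1$. A neutral final write has $Z_\tau<\frac12$ in both states, so
\[ \omega(s)+\omega(s')\ge\gamma\lambda\sum p_t+2g(\tfrac12)\sum f_t. \]
The lemma follows because $2g(\frac12)>\frac14\ge\gamma\lambda/q$.
\end{IEEEproof}

Taking $s=s'$ and writing $w_*(s)=\min_xw(x,s)$, we get
\begin{equation}
w_*(s)\le8\,\omega(s). \label{eq:wstar}
\end{equation}

\subsection{The Edges}
For $s\in[0,b]$, split the reachable mass as $M=A_0+c+A_1$, where
\[ A_0(s)=\rho[s,b],\quad c=\rho[b,L],\quad A_1(s)=\rho[L,L+s]. \]
If $x\ge b$, the window misses $[s,b)$ in every state. If $x<b$, it misses $(L,L+s]$ in every state, because $2b+1\le L$. Therefore, for all $x,s,s'$,
\begin{gather}
w(x,s)+w(x,s')\ge\min\Big\{\frac{A_0(s)}{M(s)},\frac{A_1(s')}{M(s')}\Big\}, \label{eq:miss}\\
\min\{A_0(s),A_1(s)\}\le M(s)w_*(s). \label{eq:min}
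\end{gather}

By \eqref{eq:mean}, mass leaves the left edge and enters the right edge at average rate $1/L$ as $s$ increases. We measure this movement with a test function. Write $\av{\cdot}$ for the average over $s\in[0,b]$, and let
\[ d(s)=\min\{s,b-s\},\qquad\varphi(d)=\frac\lambda2\ln\Big(1+\frac d{9\lambda}\Big). \]
Let $K$ be a Lipschitz function on $[0,b]$ such that, with $h=-K'/2$,
\begin{equation}
0\le K(s)\le\varphi(d(s)),\qquad |h|\le\eta\le1/24. \label{eq:K}
\end{equation}
Then $K(0)=K(b)=0$, so $\av h=0$. Define $J_u=\av{h\,(A_1-A_0)}$. By \eqref{eq:mean} and integration by parts,
\begin{equation}
\E J_U=\frac{\av{h(s)(2s-b)}}{L}=\frac{\av K}L. \label{eq:EJ}
\end{equation}
We also note that \eqref{eq:g} and \eqref{eq:K} imply
\begin{equation}
3|h||M-1|\le\tfrac12g(M)+18h^2. \label{eq:young}
\end{equation}

\begin{lem}\label{lem:switch}
If $2b\le L-1$ and \eqref{eq:K} holds, then
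\[ J_u\le(1+16\eta)\av\ell+18\av{h^2}+\frac{\lambda}{12b}\ind{c>\tfrac12}. \]
\end{lem}
\begin{IEEEproof}
The function $A_1-A_0$ is continuous and nondecreasing. It is nonpositive at $0$ and nonnegative at $b$, so it has a zero $\theta$. Let $\mu=(1-c)^+$. Since $M\ge c$, we have $1-c/M\ge\mu-(1-M)^+$.

Take $0<z<d(\theta)$, and put $s=\theta-z$ and $s'=\theta+z$. At $s$ the smaller edge mass is $A_1$. So \eqref{eq:wstar} and \eqref{eq:min} give
\[ A_0(s)/M(s)\ge\mu-(1-M(s))^+-8\omega(s). \]
The corresponding bound holds for $A_1(s')/M(s')$. Write
\[ \Omega=\omega(s)+\omega(s'),\quad\nu=(1-M(s))^++(1-M(s'))^+. \]
By \eqref{eq:miss}, Lemma~\ref{lem:two} applies with $\gamma=(\mu-\nu-8\Omega)^+$. Solving for $\Omega$ yields
\begin{equation}
\Omega\ge k(\mu-\nu),\qquad k=\frac{\lambda}{2z+12\lambda}. \label{eq:k}
\end{equation}
By \eqref{eq:g}, $k(1-M)^+\le\frac12g(M)+k^2$. Integrating over $z$, we obtain
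\[ b\,\av{\omega+\tfrac12g(M)}\ge\int_0^{d(\theta)}(\mu k-2k^2)\,dz. \]
Now $k\ge k/(1+6k)=\varphi'(z)$ and $\int_0^\infty2k^2dz=\lambda/12$. If $c\le\frac12$, then $\mu\ge\frac12$, and $k\le\frac1{12}$ gives the stronger bound
\[ \mu k-2k^2\ge\mu k(1-4k)\ge\mu k/(1+6k). \]
Since $K(\theta)\le\varphi(d(\theta))$, it follows that
\begin{equation}
\frac{\mu K(\theta)}b\le\av{\omega+\tfrac12g(M)}+\frac\lambda{12b}\ind{c>\tfrac12}. \label{eq:sw1}
\end{equation}

Next we compare $J_u$ with the left side of \eqref{eq:sw1}. We have $|A_0+A_1-\mu|\le|M-1|$. By \eqref{eq:min} and $w_*\le1$, we also have $\min\{A_0,A_1\}\le|M-1|+w_*$. Hence, for $s\ne\theta$,
\[ |A_1-A_0-\mu\,\mathrm{sgn}(s-\theta)|\le3|M-1|+16\omega. \]
Since $\av{h\,\mathrm{sgn}(s-\theta)}=K(\theta)/b$, \eqref{eq:young} gives
\[ J_u\le\frac{\mu K(\theta)}b+\tfrac12\av{g(M)}+18\av{h^2}+16\eta\av\omega. \]
Combining this with \eqref{eq:sw1} proves the lemma.
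\end{IEEEproof}

\emph{Completing the proof}: Take $K=\min\{\varphi(d),2\sqrt\lambda\,d\}$. As a function of $d$, it is concave and increasing and vanishes at $0$. So \eqref{eq:K} holds with $\eta=\sqrt\lambda$ for large $\kappa$.

For large $\kappa$ we have $\varphi(d)\le\lambda\ln\kappa$, so $K=\varphi(d)$ whenever $d\ge\sqrt\lambda\ln\kappa$. Moreover $\varphi(d)\ge\frac\lambda2\ln(\kappa d/9)$ and $\av{\ln d}=\ln(b/2)-1$. Therefore $\av K\ge\frac\lambda2\ln\kappa-O(\lambda+\lambda/b)$.

Average Lemma~\ref{lem:switch} over $U$, and use Lemma~\ref{lem:id}, \eqref{eq:EJ} and $\av{h^2}\le\lambda$. The result is
\begin{equation}
\delta\ge\frac{\ln\kappa}{2L\kappa}-O\Big(\frac{1+1/b}{\kappa}\Big). \label{eq:conv1}
\end{equation}
By \eqref{eq:genie}, this extends to all $b>0$. Theorem~\ref{thm:fixed} is proved.

\section{Proof of Theorem \ref{thm:unif}}\label{sec:pf2}
When $b$ is small, the last two terms in Lemma~\ref{lem:switch} are too large. We sharpen them using the assumption $L>2$, which makes the windows at the two edges disjoint. Let $b_0=\min\{L-2,1/4\}$.

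\subsection{A Sharper Bound for Narrow Edges}
\begin{lem}\label{lem:sharp}
Let $L>2$ and $b\le b_0$. Suppose that \eqref{eq:K} holds with $\eta>0$ below a sufficiently small absolute constant, and put $\xi=\sqrt\eta$. Then, with absolute implied constants,
\[ (1+O(\xi))L\delta\ge\av K-\tfrac12\big(1+O(\xi+b/\xi)\big)\av{h^2}. \]
\end{lem}
\begin{IEEEproof}
Since $\av h=0$, for every constant $M_0$ we have
\begin{equation}
\begin{split}
J_u&=2\av{hA_1}-\av{h(M-M_0)}\\
&=\av{h(M-M_0)}-2\av{hA_0}.
\end{split}\label{eq:Jalt}
\end{equation}

\emph{A bound for all strategies}: We first show that
\begin{equation}
J_u\le(1+O(\eta))\av\ell+18\av{h^2}. \label{eq:crude}
\end{equation}
For $c\le\frac12$ this is Lemma~\ref{lem:switch}. If $c>\frac12$, then one of $\rho[b,L-1]$ and $\rho[1+b,L]$ exceeds $\frac14$, because $1+b\le L-1$.

Suppose it is the first. A window that meets $(L,L+s]$ misses $[b,L-1]$, so $Mw_*\ge\min\{A_1,\frac14\}$. If $M\le2$, this gives $A_1\le16w_*\le128\omega$. If $M>2$, then $A_1\le M\le7g(M)$. Thus $A_1\le128\ell$ for all $s$. In the other case, the same argument gives $A_0\le128\ell$. Now \eqref{eq:crude} follows from \eqref{eq:young} and \eqref{eq:Jalt} with $M_0=1$.

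\emph{Fluctuation of the reachable mass}: Call $u$ \emph{light} if $\rho[0,b]+\rho[L,L+b]<\xi$. Fix a light $u$, and call $s$ \emph{regular} if $\ell(s)\le\xi^2$. For regular $s$, \eqref{eq:g} gives $|M-1|\le2\xi$, and so $c/M\ge1-2\xi$.

Let $G(z)=\min\{g(z)/z,1\}$, with $G(0)=1$. It is nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$, and $G(z)=\frac12(z-1)^2+O(|z-1|^3)$ near $1$.

Every write, whether or not it is the last, contributes at least $\lambda w(X_t,s)+Z_tG(Z_t)$ to the sum that defines $\omega(s)$. Taking conditional means and using $G\le1$, we obtain
\begin{equation}
\omega(s)\ge\lambda\E[\tau|u,s]\int_b^L\frac{\rho(y)}M\,G\Big(\frac{\lambda\rho(y)}M\Big)dy. \label{eq:G}
\end{equation}
As in Lemma~\ref{lem:id}, $\lambda\E[\tau|u,s]\ge\E[Z_\tau|u,s]$. By Jensen's inequality and \eqref{eq:g}, the latter is at least $1-\sqrt{2\omega(s)}$.

Let $H(y)$ be the point of $[1-2\xi,1+2\xi]$ nearest to $\lambda\rho(y)$. Let $\bar H=c^{-1}\int_b^L\rho H$, with $\bar H=1$ if $c=0$. This number does not depend on $s$. For regular $s$, $H(y)$ lies between $\lambda\rho(y)$ and $M$, so $G(\lambda\rho/M)\ge G(H/M)$. Then \eqref{eq:G} and Jensen's inequality give
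\[ \omega\ge(\tfrac12-O(\xi))(M-\bar H)^2. \]
We also have $g(M)\ge(\frac12-O(\xi))(M-1)^2$. Set $M_0=(1+\bar H)/2$. Adding the two bounds yields $\ell\ge(1-O(\xi))(M-M_0)^2$ for regular $s$.

For irregular $s$, \eqref{eq:g} gives $|M-M_0|\le\xi+\sqrt{2\ell}+2\ell=O(\ell/\xi)$. Since $|h|\le\xi^2$, in both cases
\begin{equation}
|h||M-M_0|\le(1+O(\xi))\ell+\tfrac14h^2. \label{eq:quarter}
\end{equation}

\emph{Strategies that can use an edge}: Keep $u$ light, and put $c_0=\rho[b,1+b]$ and $c_1=\rho[L-1,L]$. We claim that
\begin{equation}
c_i<1-4\xi\ \Longrightarrow\ A_i(s)=O(\ell(s)/\xi)\text{ for all }s. \label{eq:ci}
\end{equation}
For irregular $s$ this holds because $A_i<\xi<\ell/\xi$. Let $s$ be regular and $i=0$. A window that meets $[s,b)$ lies in $[0,1+b]$, so its mass is less than $1-3\xi\le M-\xi$. It therefore misses a mass greater than $\xi>A_0$. Every other window misses the mass $A_0$ itself. So $A_0\le Mw_*\le16\omega$. The case $i=1$ is the same, with $[L-1,L+b]$ in place of $[0,1+b]$.

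If both $c_i$ are at least $1-4\xi$, then $M\ge2-8\xi$ and no state is regular. The conclusion of \eqref{eq:ci} then holds for both $i$. Thus it always holds for at least one $i$, and it holds for both unless $\max_ic_i\ge1-4\xi$. When it holds for both, $J_u=O(\xi)\av\ell$ directly. Otherwise we use \eqref{eq:Jalt} and \eqref{eq:quarter}. For light $u$ we conclude that
\begin{equation}
J_u\le(1+O(\xi))\av\ell+\tfrac14\av{h^2}\ind{\max_ic_i\ge1-4\xi}. \label{eq:light}
\end{equation}

\emph{Averaging}: By \eqref{eq:mean} and Markov's inequality,
\begin{gather*}
\Pr(U\text{ is not light})\le\frac{2b}{L\xi},\\
\Pr\big(\max_ic_i\ge1-4\xi\big)\le\frac2{L(1-4\xi)}.
\end{gather*}
Apply \eqref{eq:light} to the light strategies and \eqref{eq:crude} to the others. Then \eqref{eq:EJ} and Lemma~\ref{lem:id} give the result.
\end{IEEEproof}

\subsection{Choice of the Test Function}
Let $b\le b_0$ and $r=\frac12\min\{b,\beta\}$. Define
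\[ K_0=2r^2-2\big((r-d)^+\big)^2,\qquad K=\min\{K_0,\varphi(d)\}. \]
With $h_0=-K_0'/2$, direct integration gives
\[ \av{h_0^2}=\frac{8r^3}{3b},\qquad\av{K_0}-\tfrac12\av{h_0^2}=\Psi. \]
As a function of $d$, $K$ is concave and nondecreasing, vanishes at $0$, and is at most $4rd$. So \eqref{eq:K} holds with $\eta=2r$, which tends to $0$ uniformly in $b$ as $\kappa\to\infty$.

\emph{Case $b^2\le\frac18\lambda\ln\kappa$}: Here $r=b/2$ and $K_0\le2bd$. For large $\kappa$ we have $b^2\le\varphi(b/2)$. Indeed, $\varphi(b/2)/b^2$ decreases in $b$, and at the largest permitted $b$ it tends to $2$. By concavity, $2bd\le\varphi(d)$ for $0\le d\le b/2$, so $K=K_0$. Lemma~\ref{lem:sharp} then gives $L\delta\ge\Psi(1-O(\sqrt b))$.

\emph{Case $b^2>\frac18\lambda\ln\kappa$}: Now $r^2\ge\frac1{32}\lambda\ln\kappa$, so $\lambda=O(\Psi/\ln\kappa)$. For large $\kappa$ we have $K_0\le\beta^2/2\le\frac\lambda2\ln(2\kappa b)$. Hence
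\[ \av{K_0-K}\le\frac\lambda2\av{\ln(18b/d)}=O(\lambda). \]
Where $K\ne K_0$, we have $|h|\le\min\{2r,\lambda/(4d)\}$. The square of this bound has integral $r\lambda$ over $d>0$. Thus
\[ \av{h^2}\le\av{h_0^2}+2r\lambda/b=O(r^3/b). \]
Since $2r\lambda/b\le\lambda$, Lemma~\ref{lem:sharp} gives
\[ L\delta\ge\Psi-O(\lambda)-O(r^{5/2})=\Psi\big(1-O(1/\ln\kappa)\big). \]

Finally, if $b>b_0$, then $\Psi=\frac\lambda2\ln\kappa+O(\lambda)$ and \eqref{eq:conv1} gives the required bound. This completes the proof of Theorem~\ref{thm:unif}.

\subsection{Proof of Corollary \ref{cor:adapt}}
Construction~2 with $r=b/2$ uses only fixed stimuli. By \eqref{eq:rate2} and \eqref{eq:cost2}, $\Delta_0\le b^2/(6L)+O(b^3)$.

For the converse, let $u$ use the single stimulus $x$. Lemma~\ref{lem:two} with $s=s'$ gives $\omega(s)\ge w(x,s)/8$. In the proof of Lemma~\ref{lem:switch} we therefore have $\Omega\ge\gamma/8$, so \eqref{eq:k} holds with $k=1/16$. For $c\le\frac12$, that lemma then holds with $\varphi(d)$ replaced by $k(1-4k)d=3d/64$. Lemma~\ref{lem:sharp} uses Lemma~\ref{lem:switch} only for $c\le\frac12$, so it holds with the same replacement.

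For small $b$, the function $K=2d(b-d)$ is now admissible with $\eta=b$. It has $\av K=\av{h^2}=b^2/3$, which gives $L\Delta_0\ge\frac{b^2}6(1-O(\sqrt b))$.

If $b=\alpha\sqrt{\ln\kappa/(2\kappa)}$, then $b/\beta\to\alpha$. The limit of $\Delta_0/\Delta$ follows from \eqref{eq:psi} and Theorem~\ref{thm:unif}.

\section{Conclusion}
For cell-by-cell rewriting with uniform noise, a uniform hidden offset of fixed width costs $\frac12\ln\kappa+O(1)$ levels. The cost comes from deciding which edge of the output range to aim for, and an adaptive strategy cannot avoid it. When $a<1$ and the offset is below the threshold of Corollary~\ref{cor:adapt}, it is asymptotically optimal to make no such decision and to share each edge among many messages.

Several questions remain. We have not identified the $O(1)$ term in the number of levels. Theorem~\ref{thm:unif} does not cover $a\ge1$, where the two extreme windows meet and the proof of Lemma~\ref{lem:sharp} no longer applies. Construction~2 uses finely interleaved regions, so its performance under read noise needs separate study. It would also be useful to have equally precise results for controllers that coordinate their writes across cells.

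\appendix
\emph{Evaluation of the bounds of \cite{VTLF}}: Let $b<1$. The rate in \cite[Prop.~2]{VTLF} is $\ln(\kappa\lfloor\frac{L+b}{1+b}\rfloor)$. Its loss is at least $\ln\frac{1+b}{1+b/L}$, which is of order $b\ge\ln(1+\kappa b)/\kappa$.

In our units, \cite[Thm.~2]{VTLF} gives the rates
\[ R=H_2(p)+p\ln\Big\lfloor\frac{L-b}D\Big\rfloor+(1-p)\ln2m \]
subject to $p/D+(1-p)(2m+q_m)/b\le\kappa$. Here $H_2$ is the binary entropy and, for parameters $\delta_i\in[0,1)$,
\[ q_m=1+\frac1m\sum_{i=1}^m\Big(\ln\frac{i-\delta_i}{(1-\delta_i)^2}+\frac{\delta_i\ln\delta_i}{1-\delta_i}\Big). \]
The $i$th summand is at least $\ln i+\delta_i-\sqrt{\delta_i}\ge\ln i-\frac14$. So $q_m\ge\max\{\frac34,\ln m-\frac14\}$.

Add $\lambda$ times the slack in the cost constraint to $R$, and maximize over $p$ and $D$. With $n=\kappa b$ and $z=2m/n$, this gives
\[ e^R\le(L-b)\kappa+n\,ze^{1-z}e^{-q_m/n}. \]
If $z\le\frac12$, then $ze^{1-z}\le\frac56$. Otherwise $m>n/4$, and we use $ze^{1-z}\le1$. Hence
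\[ L\kappa-e^R\ge n\min\Big\{\tfrac16,\ 1-e^{-\max\{3/4,\,\ln n-2\}/n}\Big\}. \]
The right side is $\ln n-O(1)$ as $n\to\infty$, and it is at least an absolute constant times $\ln(1+n)$ for all $n>0$. The claims in Remark~1 follow, since $\ln(L\kappa)-R\ge(L\kappa-e^R)/(L\kappa)$.

\end{document}
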